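\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{theorem*}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\one}{\mathbf 1}

\title{Optimal Hypothesis Selection Without Likelihoods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hypothesis selection asks for a distribution $\mu$ with $\TV(p,\mu)\le\alpha\min_i\TV(p,q_i)+\epsilon$, given $n$ candidates $q_i$ and $m$ samples of an arbitrary distribution $p$. The known optimal algorithms evaluate or compare the probabilities $q_i(x)$. We determine the cost of the problem when the candidates are simulators that can only be sampled. On a large alphabet of size $k$, once $n$ exceeds a polynomial in $1/\epsilon$ and $\log m$, the number of simulations required is
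\[
 \Theta\Bigl(\frac{nk}{\epsilon^2\log(m\epsilon^2)}\Bigr).
\]
This holds for every constant $\alpha\ge2$, and for all $m$ from the optimal order $\epsilon^{-2}\log n$ up to order $k/\log k$. Thus the optimal factor and sample size can be reached with fewer simulations than it takes to learn the candidates. On the other hand, the polynomial trade-off between samples and simulations known for well-specified testing becomes logarithmic under misspecification, even for improper learners. For a bounded number of candidates we find three phases. The best factor is infinite below $k/\log m$ simulations, it is $3$ between $k/\log m$ and $k$, and it is $2$ above $k$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Hypothesis selection turns a list of guesses about a distribution into one estimate. The guesses are $n$ candidates $q_1,\dots,q_n$. The data are $m$ samples of a distribution $p$, which need not equal any candidate. The estimate $\mu$ should satisfy
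\begin{equation}\label{eq:hs}
 \TV(p,\mu)\le\alpha\cdot\OPT+\epsilon,\qquad \OPT=\min_i\TV(p,q_i).
\end{equation}
The optimal algorithms for this problem ask how likely a given point is under the candidates. Often this cannot be answered. A candidate may be a physical simulator or a generative network, which produces samples and nothing else. We determine how many of these simulations the guarantee~\eqref{eq:hs} costs.

\paragraph{Prior work.} When the candidates are known, the minimum distance estimate achieves $\alpha=3$ with $O(\epsilon^{-2}\log n)$ samples~\cite{Yat85,DL01}. It is \emph{proper}, meaning that it returns a candidate. For sample sizes independent of the domain, the best factor is $3$ for proper learners and $2$ in general~\cite{CDSS14,BKM19}. Bousquet et al.~\cite{BBEKM21} reached factor $2$ with a nearly optimal number of samples. Kale, Shaeiri and Talwar~\cite{KST26}, and independently Aamand et al.~\cite{AACSSZ26}, reached it with $O(\epsilon^{-2}\log n)$ samples in nearly linear time. The algorithm of~\cite{KST26} needs only simulations and comparisons of the form ``is $q_i(x)>q_j(x)$?''. Our starting point is the question of what these comparisons are worth. Without some access to probabilities the cost must depend on the domain (see~\cite{AACSSZ26}), so we work on an alphabet of size $k$.

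\paragraph{Simulators.} The case $n=2$ with $p\in\{q_1,q_2\}$ is called likelihood-free hypothesis testing. Gerber and Polyanskiy~\cite{GP24} found its trade-off between samples and simulations; see also~\cite{KWTV13,GHP23,KPS26}. For constant $\epsilon$ and $m\le k^{2/3}$, about $k/\sqrt m$ simulations suffice. This is far fewer than are needed to learn a candidate.

For arbitrary $p$, existing results give two methods. One learns every candidate, with $O(nk/\epsilon^2)$ simulations in total, and then treats the candidates as known. The other estimates every distance $\TV(p,q_i)$~\cite{VV11,JHW18}. It saves a factor $\log k$, but it needs $m$ of order $k/(\epsilon^2\log k)$, which is nearly enough to learn $p$ itself.

\paragraph{The oracle model.} We keep two of the three oracles of~\cite{KST26}:
\begin{itemize}
\item[(S)] \textbf{simulation:} on input $i$, an independent sample of $q_i$;
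\item[(P)] \textbf{data:} an independent sample of $p$.
\end{itemize}
A learner makes at most $m$ calls to (P) and at most $S_0$ adaptive calls to (S). It returns a \emph{sampler}. This is a randomized procedure that may store everything seen in training, and that makes at most $S_1$ calls to (S) and none to (P) for each draw. Given the training, the draws are independent with a common law $\mu$. The \emph{cost} is $S=S_0+S_1/\epsilon^2$, which pays for training and for enough draws to estimate one probability to accuracy $\epsilon$. An explicit distribution has $S_1=0$, and a candidate has $S_1=1$. An \emph{$(\alpha,\epsilon)$-learner} satisfies~\eqref{eq:hs} with probability at least $0.9$, for all $p,q_1,\dots,q_n$ on $[k]$.

Throughout, $\log x$ means $\max\{1,\ln x\}$, $n\ge2$, and $\epsilon$ is below a small absolute constant. We assume that the alphabet is large:
\begin{equation}\label{eq:large}
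 k\ge(\epsilon^{-1}\log n)^{10}.
\end{equation}

\subsection{Our results}

\begin{theorem*}[Informal]
Let $\epsilon^{-2}\log n\lesssim m\lesssim k/\log k$, and put
\[
 S^\ast=\frac{nk}{\epsilon^2\log(m\epsilon^2)}.
\]
\begin{enumerate}
\item[(i)] Factor $2$ is achievable at cost $O(S^\ast+k\epsilon^{-6}\log n)$, with an explicit output.
\item[(ii)] If $m\ge\epsilon^{-2}\log^2n$, a proper learner achieves factor $3$ at cost $O(S^\ast)$.
\item[(iii)] Every constant factor requires cost $\Omega(S^\ast)$.
\item[(iv)] Every factor below $3$ requires cost $\Omega(k)$, once $n$ exceeds a constant. Factors below $2$ are impossible at any cost.
\end{enumerate}
\end{theorem*}

The four parts are Theorems~\ref{thm:two}, \ref{thm:three}, \ref{thm:lower} and~\ref{thm:barrier}. Parts (i) and (iii) match as soon as $n/\log n\ge\epsilon^{-4}\log(m\epsilon^2)$. Order $\epsilon^{-2}\log n$ samples are necessary even for known candidates~\cite{KST26}. So one algorithm is optimal in the factor, the samples and the simulations at once. At the smallest sample size it saves a factor $\log\log n$ over learning the candidates, and at $m\epsilon^2=k^{\Omega(1)}$ it saves a factor $\log k$.

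Parts (ii) and (iv) exhibit a range of budgets in which selection is possible but improperness does not improve the factor. Mixtures of the candidates were known not to beat factor $3$~\cite{AACS26}. With $o(k)$ simulations and no comparisons, no sampler does.

\paragraph{Comparison with~\cite{GP24}.} For constant $\epsilon$, dividing the simulations by $\omega$ takes about $\omega^2$ samples when $p$ is a candidate. Under~\eqref{eq:hs} it takes $e^{\Theta(\omega)}$ samples, however large the constant $\alpha$ is.

\paragraph{Comparison with property estimation.} Estimators of $\ell_1$ distance gain a factor logarithmic in the size of their own sample~\cite{VV11,JHW18,HO20}. Here the gain in simulations is logarithmic in the size of the \emph{other} sample, which need not grow with $k$. The lower bound for tolerant testing~\cite{CJKL22} gives cost $\Omega(k/(\epsilon^2\log k))$ for proper learners. That bound does not depend on $m$. It also does not apply to improper learners, since in the resulting instances $p$ is uniform and can simply be output.

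\subsection{Our techniques}

\paragraph{Signed comparisons.} The multiplicative weights (MWU) analysis of~\cite{KST26} uses comparisons only to form unbiased gains. So we need only estimate the expected outcome of a comparison, and the estimate may lie outside $[0,1]$. A Poisson count can be converted exactly into a folded Gaussian observation of $\sqrt{q_i(x)}$. Deconvolution then imitates, in expectation, an experiment with $\omega$ times more simulations. The estimates have size $e^{O(\omega)}$, and the samples of $p$ average out this noise.

\paragraph{Reading each count once.} All rounds share one table of counts. A round reads only a few symbols of the table and then retires them. The remaining entries stay independent of the past, so the gains stay unbiased.

\paragraph{Promotion and committees.} Plain MWU would multiply the variance $e^{O(\omega)}$ by $\log n$. We make the two terms add. A candidate starts with noisy gains and a small learning rate. If its weight grows by a factor of order $\omega$, we learn it in full. This happens to only $n/\omega$ candidates on average. The iterate of a round is a smoothed quantile of a committee of $O(\epsilon^{-2})$ candidates.

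\paragraph{Lower bounds.} We construct two random variables that are close in $L_1$ but look independent at low frequencies. They generate a distribution $p$ that is close to one candidate, while their counts are almost independent. For part (iv) we hide the common center of the candidates, and show that every symbol a sampler can find is biased away from it.

\paragraph{Organization.} Section~\ref{sec:framework} builds the factor-$2$ learner and Section~\ref{sec:proper} the proper one. Sections~\ref{sec:lower} and~\ref{sec:barrier} prove the lower bounds. Section~\ref{sec:cost} compares the costs and derives the three phases.

\section{The framework}\label{sec:framework}

We begin with the conditions that a round must meet (\S\ref{sec:mwu}). We then construct the iterate (\S\ref{sec:committee}) and the estimates (\S\ref{sec:signed}), and combine them (\S\ref{sec:algo}).

We use the relaxation of~\cite{KST26}. For a vector $v\ge0$ let $|v|=\sum_xv(x)$, and put
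\[
 f_i(v)=\sum_x\bigl(q_i(x)-v(x)\bigr)_+-\TV(p,q_i).
\]
This function is convex and lies in $[-1,1]$. If $|v|\le1$, any distribution $\mu\ge v$ has $\TV(\mu,q_i)\le\TV(p,q_i)+f_i(v)$. By the triangle inequality, factor $2$ follows once $f_i(v)$ is small for a best candidate $i$.

\subsection{MWU with promotion}\label{sec:mwu}

Fix parameters $\omega,V\ge1$ and a constant $C_1\ge1$ with $C_1\epsilon^2\le\frac18$. Candidate $i$ has a wealth $y_i$, initially $1$. Its rate is $\eta_i=\epsilon/V$ until it is \emph{promoted}, and $\eta_i=\epsilon$ afterwards. Round $t$ uses the probability vector $w_t$ proportional to $(\eta_iy_i)_i$. It produces an iterate $v_t\ge0$ with $|v_t|\le1$ and real gains $\hat g_{t,i}$. We update
\begin{equation}\label{eq:update}
 y_i\leftarrow y_i\,(1+z_{t,i}-2C_1\epsilon\eta_i),
\end{equation}
where $z_{t,i}$ is $\eta_i\hat g_{t,i}$ clipped to $[-\frac14,\frac14]$. Then every unpromoted candidate with $y_i\ge2\omega$ is promoted, and its wealth is reset to $1$. The linear update with individual rates comes from~\cite{CMS07,GSE14}. Write $\Ex_t$ for expectation given everything before round $t$.

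\begin{theorem}[MWU with promotion]\label{thm:mwu}
Suppose that $(V-1)\ln(3\omega)\le\ln(100n)$, and that every round satisfies
\begin{enumerate}
\item[(G1)] $\Ex_t\langle w_t,\hat g_t\rangle\le C_1\epsilon$;
\item[(G2)] $\Ex_t\hat g_{t,i}\ge\Ex_tf_i(v_t)-e_i$ for all $i$, where $e_i\ge0$ does not depend on $t$ and $\Ex e_i\le C_1\epsilon$;
\item[(G3)] $\eta_i\,\Ex_t\hat g_{t,i}^2\le C_1\epsilon$ for all $i$.
\end{enumerate}
Run $T=\lceil\epsilon^{-2}\ln(100n)\rceil$ rounds and let $\bar v=\frac1T\sum_tv_t$. The expected number of promotions is at most $n/\omega$. For each fixed $i$, with probability at least $0.95$, we have $f_i(\bar v)=O(\epsilon)$.
\end{theorem}

\begin{proof}
\emph{The total wealth.} Clipping changes a number $a$ by $(|a|-\frac14)_+\le a^2$. So (G3) gives $\Ex_tz_{t,i}\le\eta_i(\Ex_t\hat g_{t,i}+C_1\epsilon)$. By (G1), the update does not increase $\sum_iy_i$ in expectation. Let $\Phi$ be $\sum_iy_i$ plus all wealth removed by resets. Each factor in~\eqref{eq:update} lies in $[\frac12,\frac54]$, so $\Phi$ is a nonnegative supermartingale starting at $n$. A reset removes at least $\omega$, which bounds the expected number of promotions. By the maximal inequality, $\Phi$ stays below $100n$ with probability at least $0.99$. Assume that it does.

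\emph{Regret.} Since $\ln(1+a)\ge a-a^2$ for $|a|\le\frac12$, an update adds at least
$\eta_i(\hat g_{t,i}-3\eta_i\hat g_{t,i}^2-4C_1\epsilon)$ to $\ln y_i$. Sum separately over the rounds before and after promotion. In both periods $y_i$ starts at $1$. It ends at most at $\min\{3\omega,100n\}$ in the first and $100n$ in the second. Also $V\ln\min\{3\omega,100n\}\le2\ln(100n)$. Hence, with $\eta_{t,i}$ the rate in round $t$,
\[
 \sum_t\hat g_{t,i}\le\frac{3\ln(100n)}{\epsilon}+3\sum_t\eta_{t,i}\hat g_{t,i}^2+4C_1\epsilon T .
\]
By (G3) and Markov's inequality, the right side is $O(\epsilon T)$ except with probability $0.01$.

\emph{From gains to constraints.} The variable $f_i(v_t)-\hat g_{t,i}$ has conditional mean at most $e_i$ and conditional second moment $O(V)$. Moreover $V\le2\epsilon^2T$. Apply Chebyshev's inequality to the centered sum and Markov's inequality to $e_i$. Except with probability $0.02$, we get $\sum_t(f_i(v_t)-\hat g_{t,i})\le O(\epsilon T)$. Convexity of $f_i$ finishes the proof.
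\end{proof}

\subsection{The committee quantile}\label{sec:committee}

Our iterate combines two devices of~\cite{KST26}: sampling indices from the weights, and averaging a pointwise quantile over a window of ranks. We choose the window so that the mass is at most $1$, and analyze it by leaving one member out.

Put $W=\lceil1/\epsilon\rceil$ and $R=W^2$. Let $a_1,\dots,a_R$ be positive vectors on $[k]$. For real $r>0$ let $Q_r(x)$ be the $\lceil r\rceil$-th largest of $a_1(x),\dots,a_R(x)$, with $Q_r=0$ for $r>R$. Let $\tau\ge1$ be the least number for which
\[
 v=\frac1W\int_\tau^{\tau+W}Q_r\,dr
\]
has $|v|\le1$. Then $|v|>0$ and $v\le Q_2$. Define the \emph{linear gain} of a vector $a$ by
\[
 \ell(a)=\frac1W\int_\tau^{\tau+W}\sum_x\one[a(x)>Q_r(x)]\,\bigl(p(x)-Q_r(x)\bigr)\,dr .
\]

\begin{lemma}[Linear gains of a committee]\label{lem:committee}
\leavevmode
\begin{enumerate}
\item[(a)] For every $a$ and $i$, $\ell(a)\ge f_i(v)-\|a-q_i\|_1$.
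\item[(b)] If $a_0,\dots,a_R$ are i.i.d.\ positive vectors, almost surely with no ties at any symbol, then
\[
 \Ex\,\ell(a_0)\le\frac{W+2}{R+1}+\frac{\Ex|a_0|}{W}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) At each symbol, $\one[a>Q_r](p-Q_r)\ge(a-Q_r)_+-(a-p)_+$. The right side is $1$-Lipschitz in $a$. Replace $a$ by $q_i$, sum over the symbols, and average over $r$ using convexity of $f_i$.

(b) Let $P_r$ be the order statistics of all $R+1$ vectors, with $P_r=0$ for $r>R+1$. Let $Q^j_r$, $\tau_j$ and $\ell^j$ be defined from the $R$ vectors other than $a_j$. If $a_j(x)$ is among the $\lceil r\rceil$ largest values at $x$, then $a_j(x)>Q^j_r(x)=P_{r+1}(x)$. Otherwise $a_j(x)<Q^j_r(x)=P_r(x)$.

Put $F(s)=\frac1W\int_s^{s+W}|P_r|\,dr$, and let $\tau^\ast$ be the least $s\ge1$ with $F(s)\le1$. From $P_{r+1}\le Q_r^j\le P_r$ we get $\tau^\ast-1\le\tau_j\le\tau^\ast$. So the terms of $\sum_j\ell^j(a_j)$ that contain $p$ add up to at most $\tau^\ast+W+1$. Every window contains $[\tau^\ast,\tau^\ast+W-1]$, so the subtracted terms add up to at least
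\[
 \frac1W\int_{\tau^\ast}^{\tau^\ast+W-1}\lceil r\rceil\,|P_{r+1}|\,dr
 \ \ge\ \tau^\ast F(\tau^\ast)-\frac{\tau^\ast|P_{\tau^\ast}|}{W}
 \ \ge\ \tau^\ast-1-\frac1W\sum_j|a_j| .
\]
In the last step, either $\tau^\ast=1$ or $F(\tau^\ast)=1$, and always $rP_r\le\sum_ja_j$. Thus $\sum_j\ell^j(a_j)\le W+2+\frac1W\sum_j|a_j|$. The $R+1$ terms on the left have the same expectation.
\end{proof}

\subsection{Surrogates and signed estimates}\label{sec:signed}

Put $M=\lceil k/\epsilon^2\rceil$ and $N=M/\omega$. Fix an even Schwartz probability density $\varphi$ whose Fourier transform is supported in $[-1,1]$. The normalized square of the transform of an even smooth bump on $[-\frac12,\frac12]$ will do. The \emph{blur} of a number $u\ge0$ is the random variable
\[
 B(u)=\frac{(\sqrt{2Mu}+Z+Z')^2}{2M},
\]
where $Z$ is standard normal and $Z'\sim\varphi$ is independent of it. The next lemma uses a deconvolution kernel, as in~\cite{SC90}.

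\begin{lemma}[Blurs]\label{lem:blur}
\leavevmode
\begin{enumerate}
\item[(a)] $\Ex B(u)=u+O(1/M)$, and $\sum_x\Ex|B(q(x))-q(x)|=O(\epsilon)$ for every distribution $q$ on $[k]$.
\item[(b)] From one $\Poi(Mu)$ count, without knowing $u$, we can draw $B(u)$ exactly.
\item[(c)] From one $\Poi(Nu)$ count, without knowing $u$, we can form a random signed measure whose expectation is the law of $B(u)$. Its total variation norm is at most a known number $\Lambda$, with $1\le\Lambda=O(e^\omega)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), expand the square and use $\sum_x\sqrt{q(x)}\le\sqrt k$.

For the other parts we use the classical representation of the noncentral $\chi^2$ law. Given $K\sim\Poi(\lambda)$, draw a gamma variable $\Gamma$ with shape $K+\frac12$ and scale $1$. Then $\Ex e^{-s\Gamma}=(1+s)^{-1/2}e^{-\lambda s/(1+s)}$, which is the Laplace transform of $\frac12(\sqrt{2\lambda}+Z)^2$. So $\sqrt{2\Gamma}$ has the law of $|\sqrt{2\lambda}+Z|$.

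(b) Output $(\sqrt{2\Gamma}+Z')^2/(2M)$. The absolute value does not affect the law, because $Z'$ is symmetric.

(c) Now $\xi=\sqrt{2\omega\Gamma}$ has the law of $|\sqrt{2Mu}+\sqrt\omega Z|$. Let $L$ be the real even function with $\widehat L(s)=\widehat\varphi(s)e^{(\omega-1)s^2/2}$. Output the image of $L(y)\,dy$ under $y\mapsto(\xi+y)^2/(2M)$. This measure is unchanged when $\xi$ changes sign. The convolution of $L$ with the law of $\sqrt\omega Z$ is the law of $Z+Z'$, so the expectation is correct. Finally $\int L=1$, and
$\Lambda=\|L\|_1=O(\|\widehat L\|_2+\|\widehat L'\|_2)=O(\omega e^{\omega/2})$.
\end{proof}

\paragraph{The table.} For each $i$ we make $\Poi(N)$ calls to (S). The counts of the symbols are independent with laws $\Poi(Nq_i(x))$. Lemma~\ref{lem:blur}(c) turns them into independent signed measures $\kappa_{i,x}$, which form the \emph{table}. We also compute the empirical distribution $\bar q_i$ of $\lceil N\rceil$ further calls. If $i$ is promoted, we compute the empirical distribution $\hat q_i$ of $M$ further calls. In the analysis, all $\bar q_i$ and $\hat q_i$ are drawn before the first round.

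\begin{definition}[Surrogate]\label{def:surrogate}
Let $H\subseteq[k]$ be a set of \emph{retired} symbols. A \emph{surrogate} of candidate $i$ is the random vector
\[
 a(x)=\frac{\epsilon U}{k}+
 \begin{cases}
 \hat q_i(x)&\text{if $i$ is promoted},\\
 \bar q_i(x)&\text{if $i$ is unpromoted and }x\in H,\\
 B(q_i(x))&\text{otherwise},
 \end{cases}
\]
where $U$ is uniform on $(0,1)$, and $U$ and the blurs are fresh and independent.
\end{definition}

The term $\epsilon U/k$ makes surrogates positive and breaks ties between them. By Lemma~\ref{lem:blur}(b), drawing a surrogate takes at most $M$ calls in expectation. Given $\bar q_i$ and $\hat q_i$, we have $\Ex|a|=O(1)$. If $|H|\le k/\omega$, then Cauchy--Schwarz and Lemma~\ref{lem:blur}(a) give
\begin{equation}\label{eq:ei}
 \Ex\|a-q_i\|_1\le e_i:=\|\hat q_i-q_i\|_1+\sqrt{k/\omega}\,\|\bar q_i-q_i\|_2+O(\epsilon).
\end{equation}
The first two terms have means at most $\sqrt{k/M}$ and $\sqrt{k/(\omega N)}$. So $\Ex e_i=O(\epsilon)$.

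Let $G_i(x,u)=\Pr[a(x)>u]$. Define $\hat G_i(x,u)$ by the same integral, with $\kappa_{i,x}$ in place of the law of the blur. The learner can compute $\hat G_i$. It has mean $G_i$ over the table and absolute value at most $\Lambda$. It equals $G_i$ when $i$ is promoted or $x\in H$.

\subsection{The algorithm}\label{sec:algo}

Set
\[
 \omega=\max\Bigl\{1,\frac{\ln(m\epsilon^2)}{10}\Bigr\},\qquad
 b=\Bigl\lceil\frac{\Lambda^2\ln(3\omega)}{\ln(100n)}\Bigr\rceil,\qquad V=1+\frac{\Lambda^2}{b}.
\]
These parameters satisfy the first hypothesis of Theorem~\ref{thm:mwu}.

\medskip
\noindent\rule{\textwidth}{0.5pt}\\
\textbf{Algorithm 1} (selection from simulations). Build the table and the $\bar q_i$, and set $H=\emptyset$. In each of $T$ rounds, with current weights $w$:
\begin{enumerate}
\item Add to $H$ the symbols in $b$ samples of $p$ and in $R^2b$ samples of $q_w$. Here $q_w$ is the $w$-mixture of $\hat q_i$ for promoted $i$ and $q_i$ for unpromoted $i$.
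\item Draw $R$ indices independently from $w$, and an independent surrogate of each. From these compute $Q_r$, $\tau$ and the iterate $v$.
\item Draw $b$ pairs $(X_s,r_s)$ with $X_s\sim p$ and $r_s$ independent and uniform on $[\tau,\tau+W]$. Draw $b$ pairs $(Y_s,r'_s)$ with density $Q_r(x)/(W|v|)$ on $[k]\times[\tau,\tau+W]$. Put
\[
 \hat g_i=\frac1b\sum_{s=1}^b\Bigl(\hat G_i\bigl(X_s,Q_{r_s}(X_s)\bigr)-|v|\,\hat G_i\bigl(Y_s,Q_{r'_s}(Y_s)\bigr)\Bigr).
\]
\item Add all $X_s$ and $Y_s$ to $H$. Update and promote as in \S\ref{sec:mwu}.
\end{enumerate}
Return $\mu=\bar v+(1-|\bar v|)/k$.\\[-6pt]
\rule{\textwidth}{0.5pt}
\medskip

If $m\le k$, then by~\eqref{eq:large}, at all times,
\begin{equation}\label{eq:H}
 |H|\le(R^2+3)bT=O\bigl(\epsilon^{-6}(\log n+e^{3\omega})\bigr)=O(k^{0.9}).
\end{equation}
Since $k\ge\epsilon^{-10}$ is large, this is at most $k/\omega$.

\begin{proposition}[The rounds are valid]\label{prop:round}
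If $m\le k$, Algorithm 1 satisfies (G1), (G2) and (G3) with an absolute constant $C_1$.
\end{proposition}

\begin{proof}
\emph{Means.} A round chooses its symbols before reading the table, and it retires every symbol that it reads. By induction, the entries $\kappa_{i,x}$ with $x\notin H$ keep their original independent laws, given the past, steps 1 and 2, and the pairs drawn in step 3. So, given the past and steps 1 and 2, the mean of $\hat g_i$ is $\Ex\,\ell(a)$ for a fresh surrogate $a$ of $i$. Lemma~\ref{lem:committee}(a) and~\eqref{eq:ei} give (G2).

Now condition only on the past and step 1. A surrogate of an index drawn from $w$ is an independent copy of a committee member. So Lemma~\ref{lem:committee}(b) gives (G1).

\emph{Second moments.} A promoted candidate has $|\hat g_i|\le1$. For an unpromoted one, the errors $\hat G_i-G_i$ are centered and bounded by $2\Lambda$. They are independent across symbols and vanish on $H$. In the square of either sum of errors, only pairs of samples at the same unretired symbol contribute. Therefore
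\[
 \Ex_t\hat g_i^2=O(1)+O(\Lambda^2)\Bigl(\frac1b+\Ex_t\sum_{x\notin H}p(x)^2+\Ex_t\sum_{x\notin H}v(x)^2\Bigr),
\]
with $H$ as after step 1. Since $u(1-u)^b\le1/b$ on $[0,1]$, the first expectation is at most $\sum_xp(x)^2(1-p(x))^b\le1/b$.

For the second, $v(x)^2\le Q_2(x)^2\le\sum_{j<j'}a_j(x)a_{j'}(x)$. Given step 1, the committee members are independent, and $\Ex a_j(x)\le q_w(x)+O(1/k)$ for $x\notin H$. So the second expectation is at most
\[
 R^2\sum_xq_w(x)^2(1-q_w(x))^{R^2b}+O(R^2/k)=O(1/b),
\]
using $R^2b\le k$. Thus $\Ex_t\hat g_i^2=O(V)$, which is (G3).
\end{proof}

\begin{theorem}[Factor $2$]\label{thm:two}
There is a constant $C$ such that, for $C\epsilon^{-2}\log n\le m\le k$, some $(2,\epsilon)$-learner has an explicit output and cost
\[
 O\Bigl(\frac{nk}{\epsilon^2\log(m\epsilon^2)}+\frac{k\log n}{\epsilon^6}\Bigr).
\]
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:mwu} to a best candidate. With probability at least $0.95$ we get $\TV(p,\mu)\le2\,\OPT+O(\epsilon)$. The number of calls to (P) is $2bT=O(\epsilon^{-2}(\log n+(m\epsilon^2)^{0.3}))$, which is at most $m$ if $C$ is large.

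In expectation, the table and the $\bar q_i$ take $O(nN)$ calls to (S). Promotions take at most $(n/\omega)M=nN$, committees at most $TRM$, and step 1 at most $k$. The sum has the stated order. Stopping at $100$ times this sum adds $0.01$ to the failure probability.

Finally, run the algorithm with $\epsilon$ divided by a suitable constant and with the same $\omega$. This changes only the constants in these bounds and in~\eqref{eq:H}.
\end{proof}

\begin{remark}[Continuous domains]
Suppose that every candidate is within $\epsilon$ of its histogram on a known partition into $k$ cells, as happens for smooth densities on a cube. Replacing each sample by its cell does not increase $\TV(p,q_i)$. So Algorithm 1 gives a histogram within $\OPT+O(\epsilon)$ of a best candidate, and within $2\,\OPT+O(\epsilon)$ of $p$. No regularity of $p$ is needed.
\end{remark}

\section{Proper selection}\label{sec:proper}

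The committees account for the second term in Theorem~\ref{thm:two}. At factor $3$ we can do without them. The minimum distance estimate compares only two candidates at a time, so both can stay unlearned.

\begin{theorem}[Factor $3$]\label{thm:three}
There is a constant $C$ such that, for $C\epsilon^{-2}\log n\le m\le k$, some proper $(3,\epsilon)$-learner has cost
\[
 O\Bigl(\frac{nk}{\epsilon^2\log(m\epsilon^2/\log n)}\Bigr).
\]
\end{theorem}

\begin{proof}
Take $\omega=\max\{1,\frac1{10}\ln(m\epsilon^2/\log n)\}$ and $b=\lceil\Lambda^4\epsilon^{-2}\log n\rceil=O(k^{0.6})$. Build the table and the $\bar q_i$. No candidate is promoted.

\emph{Retired symbols.} Let $H_0$ consist of $b$ samples of $p$, and $H_i$ of $\lceil b\ln(100nb)\rceil$ samples of $q_i$. Each of the following holds with probability at least $0.99$.
\begin{itemize}
\item $\sum_{x\notin H_0}p(x)^2\le100/b$, by Markov's inequality.
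\item $q_i(x)\le1/b$ for all $i$ and $x\notin H_i$, by a union bound over at most $nb$ pairs.
\item $\|\bar q_i-q_i\|_2=O(\sqrt{\log n/N})$ for all $i$, by McDiarmid's inequality.
\end{itemize}
Fix these samples so that all three hold. For $i\ne j$, take independent surrogates $a_i,a_j$ with retired set $H_{ij}=H_0\cup H_i\cup H_j$. By~\eqref{eq:large}, $|H_{ij}|\log n=O(k^{0.8})\le k/\omega$. So both surrogates have expected $\ell_1$ error $O(\epsilon)$.

\emph{Tests.} Put $G_{ij}(x)=\Pr[a_i(x)>a_j(x)]$ and $d_{ij}=\langle G_{ij},q_i-p\rangle$. Then $d_{ij}\le\TV(p,q_i)$. At each symbol,
\[
 \one[a_i>a_j](q_i-q_j)\ge(q_i-q_j)_+-|a_i-q_i|-|a_j-q_j| .
\]
Since $G_{ij}+G_{ji}=1$, this gives $d_{ij}+d_{ji}=\langle G_{ij},q_i-q_j\rangle\ge\TV(q_i,q_j)-O(\epsilon)$.

\emph{Estimates.} Integration against $\kappa_{i,x}\otimes\kappa_{j,x}$ gives unbiased estimates $\hat G_{ij}(x)$. They are bounded by $\Lambda^2$, independent across $x$, and exact on $H_{ij}$. We have $\sum_{x\notin H_{ij}}(q_i(x)-p(x))^2\le101/b$. Hoeffding's inequality over the symbols gives, with probability at least $0.99$ and for all pairs,
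\[
 |\langle\hat G_{ij},q_i-p\rangle-d_{ij}|=O\bigl(\Lambda^2\sqrt{\log n/b}\bigr)=O(\epsilon).
\]
Now take $b$ fresh samples of $p$ and of each candidate. By Hoeffding's inequality again, with probability at least $0.99$, the empirical versions $\hat d_{ij}$ of these inner products are all within $O(\epsilon)$ of $d_{ij}$.

\emph{Selection.} Output an $i$ that minimizes $\max_{j\ne i}\hat d_{ij}$. If it differs from a best candidate $i^\ast$, then both $d_{ii^\ast}$ and $d_{i^\ast i}$ are at most $\OPT+O(\epsilon)$. Hence $\TV(p,q_i)\le\OPT+\TV(q_i,q_{i^\ast})\le3\,\OPT+O(\epsilon)$. We used $2b\le m$ calls to (P) and $O(nN)$ expected calls to (S). Cap the cost and rescale $\epsilon$ as before.
\end{proof}

\section{A lower bound for every constant factor}\label{sec:lower}

\paragraph{Intuition.} Two random variables can be close in $L_1$ and yet uncorrelated: let them usually agree, and rarely be large with opposite signs. Higher correlations can then be removed at little further cost in $L_1$. If such a pair generates $p(x)$ and $q_i(x)$, the counts will not reveal that $p$ is close to $q_i$. This is a version of moment matching~\cite{LNS99,WY16,JHW18} in which the hidden feature is the dependence between two samples.

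\subsection{Matching low frequencies}

\begin{lemma}[Priors]\label{lem:priors}
Fix $\gamma\in(0,1)$. Implied constants may depend on $\gamma$.
\begin{enumerate}
\item[(a)] There is a pair $(\theta,\phi)$ with a common symmetric marginal $\rho$ of finite variance, with the following properties. Its law is at most a constant times $\rho\otimes\rho$. Its characteristic function agrees with that of $\rho\otimes\rho$ on $[-2,2]^2$. Finally $\Ex|\theta-\phi|<\gamma\,\Ex|\theta-\theta'|$, where $\theta'$ is an independent copy of $\theta$.
\item[(b)] For small $\delta>0$ let $\pi_0$ be the unit mass at $0$. Let $\pi_1$ have mass $1-\gamma$ at $\delta$ and mass $\gamma$ at $\delta-\delta/\gamma$. There are laws $\rho_0,\rho_1$ whose characteristic functions agree on $[-2,2]$ and that satisfy $\int(1+y^4)\,d|\rho_i-\pi_i|=O(\delta^2)$ for $i=0,1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a real Schwartz function $J$ with $\widehat J=1$ on $[-2,2]$. Let $\psi$ be the probability density proportional to $(1+|y|)^{-6}$. Suppose that $\Delta$ is a difference of two laws on $\R^d$ supported within $O(\delta)$ of the origin, and that it annihilates polynomials of degree less than $r$. Taylor's theorem and the decay of the derivatives of $J$ give
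\begin{equation}\label{eq:taylor}
 |J^{\otimes d}*\Delta|\le O(\delta^r)\,\psi^{\otimes d}.
\end{equation}
Also the Fourier transform of $\Delta-J^{\otimes d}*\Delta$ vanishes on $[-2,2]^d$.

(a) Put $s=4/\gamma$. Let $\Pi_0$ give total mass $s^2/(1+s^2)$ to $\pm(\delta,\delta)$ and total mass $1/(1+s^2)$ to $\pm(s\delta,-s\delta)$, split evenly between the signs. Its two marginals are the same law $\pi$, and its covariance is zero. Together with symmetry under negation, this shows that $\Delta=\Pi_0-\pi\otimes\pi$ annihilates polynomials of degree at most $3$. By~\eqref{eq:taylor}, $\Delta'=J^{\otimes2}*\Delta$ satisfies $|\Delta'|\le\beta^2\psi\otimes\psi$ for some $\beta=O(\delta^2)$. Define $\rho=(\pi+\beta\psi)/(1+\beta)$ and
\[
 \Pi=\rho\otimes\rho+\frac{\Delta-\Delta'}{(1+\beta)^2}
 =\frac{\Pi_0+\beta(\pi\otimes\psi+\psi\otimes\pi)+(\beta^2\psi\otimes\psi-\Delta')}{(1+\beta)^2}.
\]
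Both $\Delta$ and $\Delta'$ have zero marginals. So the first expression gives the marginals and the characteristic function of $\Pi$. The second shows that $0\le\Pi\le O(1)\,\rho\otimes\rho$. It also gives $\Ex|\theta-\phi|\le2\delta/s+O(\delta^2)$, whereas $\Ex|\theta-\theta'|\ge\Ex|\theta|\ge\delta/(1+\beta)$. Take $\delta$ small.

(b) The laws $\pi_0,\pi_1$ have the same mean. So $\Delta'=J*(\pi_1-\pi_0)$ satisfies $|\Delta'|\le\beta\psi$ for some $\beta=O(\delta^2)$. Take $\rho_0=(\pi_0+\beta\psi)/(1+\beta)$ and $\rho_1=(\pi_1+\beta\psi-\Delta')/(1+\beta)$.
\end{proof}

To turn these variables into probabilities, fix an integer $D\ge1$ and $\zeta\in(0,1]$, and put
\[
 h(y)=\bigl(1+\zeta D\sin(y/D)\bigr)^2,\qquad h_\ast=\max h=(1+\zeta D)^2,\qquad \lambda_0=\frac1{1600\,\zeta^2D}.
\]
For integers $0\le a\le D$, the power $h^a$ is a trigonometric polynomial with frequencies in $[-2,2]$. From $|\sin u-u|\le u^2/2$ we also get
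\begin{equation}\label{eq:linear}
 |h(y)-1-2\zeta y|\le\zeta(\zeta+1/D)\,y^2 .
\end{equation}

\begin{lemma}[Poisson mixtures]\label{lem:poisson}
Let $U,U'$ be random variables in the range of $h$, and let $0<\lambda,\nu\le\lambda_0$.
\begin{enumerate}
\item[(a)] If their first $D$ moments agree, the mixtures $\Poi(\lambda U)$ and $\Poi(\lambda U')$ are within $\sqrt D\,e^{-3D/2}$ in total variation.
\item[(b)] Suppose that $\mathrm{Cov}(U^a,U'^{\,a'})=0$ for all $a,a'\le D$, and that each of $U,U'$ equals $h_\ast$ with probability at least $\beta$. Take conditionally independent counts $\Poi(\lambda U)$ and $\Poi(\nu U')$. The $\chi^2$ divergence of their joint law from the product of its marginals is at most $16\beta^{-2}\nu\zeta^2D^2e^{-2D}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For Poisson probabilities, direct summation gives
\begin{equation}\label{eq:gram}
 \sum_{j\ge0}\frac{\Poi(r)(j)\,\Poi(r')(j)}{\Poi(r_\ast)(j)}=\exp\frac{(r-r_\ast)(r'-r_\ast)}{r_\ast}.
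\end{equation}
Put $A=\sqrt{\lambda/h_\ast}\,(U-h_\ast)$. Since $0\le\sqrt{h_\ast}-\sqrt U\le2\zeta D$, we have $A^2\le z:=16\lambda\zeta^2D^2\le D/100$. Moreover
\[
 \sum_{a>D}\frac{z^a}{a!}\le\frac{z^{D+1}e^z}{D!}\le ze^{-3D}.
\]
Define $A'$ and $z'$ in the same way from $U'$, with rate $\lambda$ in (a) and $\nu$ in (b).

(a) Apply Cauchy--Schwarz with weights $\Poi(\lambda h_\ast)$, and expand the exponential in~\eqref{eq:gram}. Four times the squared distance is at most $\sum_a(\Ex A^a-\Ex A'^{\,a})^2/a!\le4ze^{-3D}$.

(b) The product of the marginals is at least $\beta^2\,\Poi(\lambda h_\ast)\otimes\Poi(\nu h_\ast)$. By~\eqref{eq:gram} in both coordinates, the divergence is at most
\[
 \beta^{-2}\sum_{a,a'\ge1}\frac{\mathrm{Cov}(A^a,A'^{\,a'})^2}{a!\,a'!}.
\]
Each numerator is at most $z^az'^{\,a'}$, and it vanishes unless $a>D$ or $a'>D$. So the sum is at most $ze^{-3D}\cdot z'e^{z'}+e^z\cdot z'e^{-3D}\le z'e^{-2D}$.
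\end{proof}

\paragraph{Pools.} Our instances are random nonnegative vectors $u$, normalized to distributions (uniform if $u=0$). Given the instance, an oracle reads from an i.i.d.\ stream. Its \emph{pool at rate $\lambda$} is an initial segment of independent length $\Poi(\lambda|u|)$. The counts in the pool are independent with laws $\Poi(\lambda u(x))$, and given the counts its order is uniformly random. So until the pool is exhausted, the answers depend on $u$ only through these counts.

\subsection{The hard instance}

\begin{theorem}[Every constant factor]\label{thm:lower}
For every $\alpha\ge1$ there is $c>0$ such that, if $\epsilon\le c$ and $m\le ck/\log k$, every $(\alpha,\epsilon)$-learner has cost
\[
 S\ge\frac{c\,nk}{\epsilon^2\log(m\epsilon^2)}.
\]
\end{theorem}

\begin{proof}
We may increase $m$ so that $m\ge\epsilon^{-2}$. Take the pair of Lemma~\ref{lem:priors}(a) with $\gamma=1/(100\alpha)$, and set
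\[
 \zeta=\frac{100\,\epsilon}{\Ex|\theta-\theta'|},\qquad D=\lceil C_2\log(m\epsilon^2)\rceil,\qquad \lambda=\lambda_0,\qquad \nu=\frac{2m}k .
\]
Implied constants depend on $\alpha$. A term $o(1)$ can be made as small as we like by taking $C_2$ large and then $c$ small. In particular $\zeta$, $1/D$, $\nu$ and $k^{-1/2}/\epsilon$ are $o(1)$, and $\nu\le\lambda_0$. We show that $S\le nk\lambda/1000$ is impossible, which proves the theorem.

\emph{The worlds.} Independently for each symbol $x$, draw $\theta_1(x),\dots,\theta_n(x)$ i.i.d.\ from $\rho$. In world $\PP_0$, draw $\theta_0(x)\sim\rho$ independently of them. In world $\PP_i$, for $i\ge1$, let $(\theta_i(x),\theta_0(x))$ have the law of $(\theta,\phi)$, independently of the other variables. For $0\le l\le n$ let $U_l(x)=h(\theta_l(x))$, except that each $U_l(x)$ is independently replaced by $h_\ast$ with probability $D^{-3}$. Let $p\propto U_0$ and $q_l\propto U_l$. Give $p$ a pool at rate $\nu$ and each candidate a pool at rate $\lambda$. Call $x$ \emph{unseen} if it is absent from the pool of $p$.

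By~\eqref{eq:linear} and $D^{-3}(h_\ast-1)\le3\zeta/D$, we have $\Ex|U_l(x)-1-2\zeta\theta_l(x)|=o(\epsilon)$. The inequalities of Markov and Chebyshev then give, for each fixed $l$ and with probability $1-o(1)$,
\begin{equation}\label{eq:approx}
 |U_l|=k(1+o(\epsilon)),\qquad \Bigl\|\frac{U_l}{|U_l|}-\frac{1+2\zeta\theta_l}{k}\Bigr\|_1=o(\epsilon).
\end{equation}
The law of $(\theta,\phi)$ is at most a constant times $\rho\otimes\rho$. So in world $\PP_i$ we have $\Ex[\,|U_0(x)-1|\mid\theta_i(x)]=O(\epsilon)$, uniformly in $\theta_i(x)$. Hence
\begin{equation}\label{eq:unseen}
 \PP_i[x\text{ is unseen}\mid\theta_i(x)]=e^{-\nu}+O(\nu\epsilon).
\end{equation}

\emph{A test.} Train the learner, and take $L=\lceil\epsilon^{-2}\rceil$ draws $Y_1,\dots,Y_L$ from its sampler. This uses at most $2S$ simulations. So there are two candidates $i\ne j$ that are each called at most $4S/n$ times in expectation under $\PP_0$. Put
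\[
 g(x)=\mathrm{sign}\bigl(\theta_i(x)-\theta_j(x)\bigr)\,\one[x\text{ is unseen}],\qquad \Sigma=\sum_{s=1}^Lg(Y_s).
\]
We will show that $\PP_0[\Sigma>0]>\frac12$. Exchanging $i$ and $j$ then gives $\PP_0[\Sigma<0]>\frac12$, a contradiction.

\emph{The test in world $\PP_i$.} By~\eqref{eq:unseen}, the mean of $g(x)(1+2\zeta\theta_i(x))$ is
\[
 e^{-\nu}\zeta\,\Ex|\theta-\theta'|+O(\nu\epsilon)=(100+o(1))\epsilon .
\]
These variables are independent across $x$ and have variance $O(1)$. With~\eqref{eq:approx}, we get with probability $1-o(1)$ that
\[
 \langle g,q_i\rangle\ge99\epsilon,\qquad \TV(p,q_i)\le\zeta\,\Ex|\theta-\phi|+o(\epsilon)\le\epsilon/\alpha+o(\epsilon).
\]
If the learner also succeeds, then $\TV(\mu,q_i)\le4\epsilon$, and so $\langle g,\mu\rangle\ge90\epsilon$. Chebyshev's inequality for the draws now gives $\PP_i[\Sigma>0]\ge0.89$.

\emph{Transfer to $\PP_0$.} Let $E$ be the event that neither the pool of $p$ nor that of $q_i$ is exhausted. Under $\PP_0$, with probability $1-o(1)$, these pools have at least $m$ and $k\lambda/2$ elements. Candidate $i$ is called more than $0.4k\lambda$ times with probability at most $0.01$. So $\PP_0[E]\ge0.99-o(1)$.

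The events $E$ and $E\cap\{\Sigma>0\}$ are determined by the following data, revealed in order. We compare the two worlds at each stage.
\begin{enumerate}
\item The variables and streams of all other candidates, and the internal randomness of the learner and the sampler. These have the same law in both worlds and are independent of the variables and pools of $p$ and $q_i$.
\item The pools of $p$ and $q_i$. Under $\PP_0$ they are independent, with the same marginals as under $\PP_i$. Under $\PP_i$, powers of $U_i(x)$ and $U_0(x)$ of degree at most $D$ are uncorrelated, by Lemma~\ref{lem:priors}(a). The independent replacements preserve this. By Lemma~\ref{lem:poisson}(b), the $\chi^2$ divergences of the $k$ symbols sum to $O(m\epsilon^2D^8e^{-2D})=o(1)$. So the total variation distance is $o(1)$. At this point $E$ is determined, and on $E$ so are the draws.
\item On $E$, the values $\theta_i(x)$ at the unseen symbols among the draws. There are at most $L$ of them, and they are conditionally independent. By~\eqref{eq:unseen} and Bayes' rule, the two posterior laws of each value have density ratio $1+O(\nu\epsilon)$. The $\chi^2$ divergences sum to $O(L\nu^2\epsilon^2)=o(1)$.
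\end{enumerate}
So each of the two events has the same probability in both worlds, up to $o(1)$. It follows that $\PP_0[\Sigma>0]\ge0.88-o(1)>\frac12$.
\end{proof}

\section{The factor-\texorpdfstring{$3$}{3} barrier}\label{sec:barrier}

\paragraph{Intuition.} We adapt the instances of~\cite{CDSS14,AACS26}. Each candidate perturbs a common center on its own block. The distribution $p$ is close to one candidate, but its samples look like samples of the center. Factor $2$ requires the output to be near the center. We now hide both the center and the blocks. A sampler can then find the support of the center only through simulations, and the symbols that it finds tend to be ones that some candidate has inflated.

\begin{theorem}[Below factor $3$]\label{thm:barrier}
For every $\alpha\in[1,3)$ there is $c>0$ such that, if $n\ge1/c$, $\epsilon\le c$ and $m\le ck/\log k$, every $(\alpha,\epsilon)$-learner has cost $S\ge ck$. If $\alpha<2$, no such learner exists.
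\end{theorem}

\begin{proof}
Choose $\gamma>0$ and $n\ge4$ with $3-2\gamma-4/n>\alpha$. If $\alpha<2$, require also $2-2\gamma>\alpha$. It suffices to treat this $n$, since candidates can be duplicated. Take $\rho_0,\rho_1$ from Lemma~\ref{lem:priors}(b) with $\delta$ small, and put $u=2\delta/n$. Implied constants depend on $\gamma$ and $n$. A term $o(1)$ tends to $0$ with $c$ when $\delta$ is fixed. We may assume that $m=\lfloor ck/\log k\rfloor$. Use $h$ with $\zeta=1$ and $D=\lceil\ln k\rceil$.

\emph{The instance.} Independently, each symbol is \emph{empty} with probability $\frac12$, and otherwise has a uniform type $(i,\sigma)\in[n]\times\{\pm1\}$. Let $B_i$ be the set of symbols of types $(i,\pm1)$. Let $\bar p$ be uniform on the nonempty symbols. All our distributions vanish on empty symbols. At a symbol of type $(i,\sigma)$, candidate $i$ has weight $1+2\sigma\delta$ and the other candidates have weight $1$. Choose $j\in[n]$ uniformly. At a symbol of type $(i,\sigma)$, the distribution $p$ has weight $h(\sigma\theta)$. Here $\theta$ is drawn independently for each symbol, from $\rho_1$ if $i=j$ and from $\rho_0$ otherwise.

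Under $\pi_1$ we have $\Ex\theta=0$, $\Ex|\theta-\delta|=\delta$ and $\Ex|\theta|=2(1-\gamma)\delta$. The weights have bounded variances, since $h(y)\le(1+|y|)^2$. Write $\|\cdot\|_A$ for the $\ell_1$ norm on a set $A$. By~\eqref{eq:linear} and Chebyshev's inequality, with probability $1-o(1)$,
\begin{equation}\label{eq:geometry}
 \|p-q_j\|_1=u+O(\delta^2),\quad
 \|p-\bar p\|_{B_j}=2(1-\gamma)u+O(\delta^2),\quad
 \|p-\bar p\|_{B_j^c}=O(\delta^2).
\end{equation}

\emph{The index $j$ is hidden.} Give $p$ a pool at rate $\nu=4m/k\le\lambda_0$. It has at least $m$ elements with probability $1-o(1)$. Fix all the types. By Lemma~\ref{lem:poisson}(a), the laws of this pool for different $j$ are within $k\sqrt De^{-3D/2}=o(1)$ of each other. The candidates depend only on the types. So, up to $o(1)$ in total variation, $j$ is independent of $\mu$ and the types jointly. Therefore, with probability at least $\frac12-o(1)$, both $\|\mu-\bar p\|_{B_j}\le\frac2n\|\mu-\bar p\|_1$ and~\eqref{eq:geometry} hold. The triangle inequality on $B_j$ and on its complement then gives
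\begin{equation}\label{eq:split}
 \|\mu-p\|_1\ge2(1-\gamma)u+\Bigl(1-\frac4n\Bigr)\|\mu-\bar p\|_1-O(\delta^2).
\end{equation}
Success would require $\|\mu-p\|_1\le\alpha u+O(\delta^2)+o(1)$. For small $\delta$ this already rules out $\alpha<2$. It remains to show that $S\le ck$ forces
\begin{equation}\label{eq:center}
 \|\mu-\bar p\|_1\ge u-O(\delta^2)\qquad\text{with probability at least }1-2\delta-o(1).
\end{equation}
Indeed,~\eqref{eq:split} and~\eqref{eq:center} together make the learner fail with probability more than $0.1$.

\emph{Unseen symbols are biased.} Take $L=\lceil\delta^{-5}\rceil$ draws from the sampler, and give each candidate a pool at rate $\lambda=4Lc=o(1)$. Training and the draws use at most $Lck$ calls, so with probability $1-o(1)$ no pool is exhausted. Let $\sigma(x)$ be the sign in the type of $x$, with $\sigma(x)=1$ for empty $x$. Given $j$ and all pools, the types are independent. We claim that
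\begin{equation}\label{eq:bias}
 \Ex[\sigma(x)\mid j,\text{pools}]\ge u-o(1)\qquad\text{for every $x$ absent from the pool of $p$}.
\end{equation}
Let $d_i$ be the count of $x$ in the pool of $q_i$. If all $d_i$ vanish, every type has likelihood $1-o(1)$, so the mean is $\frac12+o(1)$. Otherwise $x$ is nonempty, and the posterior of type $(i,\sigma)$ is proportional to $(1+2\sigma\delta)^{d_i}$, up to factors $1+o(1)$ that are uniform in the counts. Dropping these factors changes the mean by $o(1)$. After we drop them, the mean of $\sigma$ given any block is nonnegative. A block with the largest $d_i$ has posterior probability at least $1/n$. Given that block, the mean of $\sigma$ is at least $2\delta$, because $d_i\ge1$. This proves~\eqref{eq:bias}.

\emph{The output misses the center.} Let $A$ consist of the symbols in the pool of $p$ and those with $\mu(x)>k^{-1/2}$. Put $g=1$ on $A$ and $g=\sigma$ elsewhere. With probability $1-o(1)$ we have $|A|=o(k)$ and $\langle g,\bar p\rangle=o(1)$.

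Call a draw \emph{typical} if its symbol is absent from the pool of $p$ and occurs only once among the draws. Except with probability $L^2k^{-1/2}=o(1)$, all other draws lie in $A$, where $g=1$. At typical draws $g\ge\sigma$. When no pool is exhausted, the draws are determined by the pools and the internal randomness. Given these and $j$, the signs of the typical draws are independent and satisfy~\eqref{eq:bias}. By Chebyshev's inequality, the average of $g$ over the draws is at least $u-\delta^2-o(1)$, except with probability $\delta+o(1)$. The draws are also i.i.d.\ from $\mu$, so this average is within $\delta^2$ of $\langle g,\mu\rangle$, except with probability $\delta$. Since $\|\mu-\bar p\|_1\ge\langle g,\mu-\bar p\rangle$, we obtain~\eqref{eq:center}.
\end{proof}

\section{Oracle complexity}\label{sec:cost}

Table~\ref{tab:cost} collects the bounds.

\begin{table}[ht]
\centering
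\begin{tabular}{@{}lll@{}}
\toprule
Factor & Upper bound on the cost & Lower bound on the cost\\
\midrule
$\alpha\ge3$ & $O(S^\ast)$, if $m\ge\epsilon^{-2}\log^2n$ or $n\ge\epsilon^{-5}$ & $\Omega(S^\ast)$\\
$2\le\alpha<3$ & $O(S^\ast+k\epsilon^{-6}\log n)$ & $\Omega(S^\ast+k)$\\
$\alpha<2$ & none & impossible\\
\bottomrule
\end{tabular}
\caption{Simulations for $\epsilon^{-2}\log n\lesssim m\lesssim k/\log k$, with $S^\ast=nk/(\epsilon^2\log(m\epsilon^2))$. The lower bounds take $\epsilon$ small in terms of $\alpha$, and the last two also take $n$ large in terms of $\alpha$.}
\label{tab:cost}
\end{table}

In the first row, Theorem~\ref{thm:three} covers $m\epsilon^2\ge\log^2n$. Otherwise $\log(m\epsilon^2)=O(\log\log n)$, and then $n\ge\epsilon^{-5}$ makes the first term of Theorem~\ref{thm:two} dominate.

\begin{corollary}[Three phases]
Let the budgets $m$ and $S$ depend on $k$, with $m\to\infty$ and $m=o(k/\log k)$. Call $\alpha\ge1$ \emph{attainable} if, for every fixed $n$ and $\epsilon$, an $(\alpha,\epsilon)$-learner within these budgets exists for all large $k$.
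\begin{enumerate}
\item[(a)] If $S=O(k/\log m)$, no factor is attainable.
\item[(b)] If $S\log m/k\to\infty$ and $S/k\to0$, the least attainable factor is $3$.
\item[(c)] If $S/k\to\infty$, the least attainable factor is $2$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (a), apply Theorem~\ref{thm:lower} with $n$ a large constant. Theorems~\ref{thm:three} and~\ref{thm:barrier} give (b). Theorems~\ref{thm:two} and~\ref{thm:barrier} give (c).
\end{proof}

\paragraph{What remains open.} For $2\le\alpha<3$ and few candidates, we know the additive term only to lie between $k$ and $k\epsilon^{-6}\log n$. We have treated constant confidence only. We have not determined how the constant in Theorem~\ref{thm:lower} decays with $\alpha$, or what happens on alphabets too small for~\eqref{eq:large}.

\section{AI Use Disclosure}
This paper, including its proofs, was written by an AI system (Claude). The proofs have not been independently refereed.

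\end{document}
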